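# Graph Attention after Training: Sharp Thresholds for Separating Edges and Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fountoulakis, Levi, Yang, Baranwal and Jagannath proved that graph attention cannot separate intra-class from inter-class edges in the "hard" regime of the contextual stochastic block model, and they conjectured a similar failure for node classification. Their theorem concerns a mechanism that is fixed before the data are drawn. We study mechanisms that are trained: the model is selected from $e^B$ candidates after the graph, the features and all labels have been revealed. We show that separating the edges becomes possible when $B$ reaches, to first order, the conditional entropy of the labels given the features. Separating the nodes can be far cheaper. For comparable, vanishing edge probabilities and expected degree $\Omega(\log^2 n)$, we find an explicit exponent $\Lambda$ such that the sharp threshold for perfect classification is $\Lambda=\log(n/B)$. Below the threshold, as $\Lambda\to\infty$, the least possible number of misclassified nodes is $ne^{-(1+o(1))\Lambda}$. The lower bound holds for every one-hop architecture, and a single attention head attains it. For arbitrary edge probabilities we prove a non-asymptotic lower bound, which gives the conjectured failure for trained models under two side conditions.

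## 1 Introduction

Graph attention [19] lets a node average the features of its neighbors with learned weights. One hopes that it learns to tell edges within a class from edges between classes, and that this improves node classification. Fountoulakis et al. [12] tested this hope on the contextual stochastic block model (CSBM) [8]. Let $\kappa$ be the signal-to-noise ratio of a node's features. They constructed a mechanism that separates the edges when $\kappa=\omega(\sqrt{\log n})$ [12, Theorem 3]. For small $\kappa$ they proved that every mechanism fails to do so [12, Theorem 9], and they conjectured that every mechanism also fails to separate the nodes [12, Conjecture 11].

The negative theorem says that each mechanism fails on most samples. A trained mechanism depends on the sample, so the theorem does not apply to it. What is needed is the reverse order of quantifiers: on most samples, *all* parameter settings fail. This must depend on the size of the model, because a large enough model can store every label.

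We measure size by the logarithm $B$ of the number of parameter settings, and we determine how the hard regime shrinks as $B$ grows. Informally, our results are the following.

1. The critical budget for separating the edges is $nH(\kappa)$, where $H(\kappa)$ is the entropy of a label given its feature. When $B=o(nH(\kappa))$, training does not even improve the edge error to first order (Theorem 3).
2. For all edge probabilities $p,q\in(0,1)$, we bound the number of misclassified nodes from below, simultaneously for all parameter settings (Theorem 4). This yields a version of the conjecture of [12] for trained models (Corollary 5).
3. Our main result gives the exact error exponent and the sharp threshold for node classification (Theorem 6). If $4-\sqrt{15}\le p/q\le4+\sqrt{15}$, the threshold is
$$
\frac{\kappa^2}{2}+\frac{(p-q)^2}{2(p+q)}\Big(\frac n2\,\mathbf E\tanh^2(\kappa^2+\kappa Z)+B\Big)=\log\frac nB,\qquad Z\sim N(0,1).
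$$
Outside this range of $p/q$ the budget can be worth strictly more (Proposition 7).

### 1.1 Limitations of the setting

We consider two classes, Gaussian features and one round of aggregation. The sharp constant in Theorem 6 requires $p+q\to0$ and $p/q=\Theta(1)$. Theorems 3 and 4 do not need these conditions.

Our negative results apply to every training procedure. The matching positive results use random codebooks and all the labels. They show that the negative results cannot be improved, but they do not give an efficient training algorithm or a guarantee for unseen labels.

### 1.2 Relevant work

The closest work is [12]. Its sequel on edge features [11] proves failure of node classification for each fixed weight vector, and it names the fixed weights as a limitation. Linear separability after a graph convolution is studied in [4]. Wei et al. [20] and Baranwal et al. [5] derive nonlinear aggregation rules from Bayesian inference. The untrained part of our construction is a linearization of such a rule. Stronger positive results are available for architectures that use more than one hop [15, 16]. To our knowledge, no earlier work determines how separability by attention depends on the number of trainable bits.

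Exact recovery by unrestricted algorithms is studied in [1, 2, 18]. Our exponent uses the Chernoff–Hellinger function of Abbe and Sandon [2]. Side information in [18] is conditionally independent across nodes. A trained parameter is an arbitrary function of the whole sample, and this dependence is the main difficulty here.

Several of our tools come from elsewhere. The codebooks follow Shannon's random coding argument [7]. Storing labels cheaply with the help of features is also the idea behind learned static functions [14]. Deriving tail bounds from Finner's inequality [10] is standard; see [13] for bounds of this kind. Lemma 13 is inspired by correlation rounding [17] and entropy-efficient decompositions [3, 9], and we prove it directly.

## 2 Preliminaries

Logarithms are natural, and "w.h.p." means with probability $1-o(1)$ as $n\to\infty$. All parameters may depend on $n$. We write $\Phi$ for the standard normal distribution function and $\Phi_{\rm c}=1-\Phi$.

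In $\mathsf{CSBM}(n,p,q,\mu,\sigma^2)$, the labels $y_1,\dots,y_n\in\{\pm1\}$ are independent and uniform. Given the labels, the features $X_i\sim N(y_i\mu,\sigma^2I_d)$ and the entries $A_{ij}=A_{ji}$, $i<j$, are independent. We have $A_{ij}\sim\mathrm{Ber}(p)$ if $y_i=y_j$, and $A_{ij}\sim\mathrm{Ber}(q)$ otherwise. Put
$$
\kappa=\frac{\|\mu\|}{\sigma},\qquad r=\frac{p+q}2,\qquad \delta=\frac{p-q}{p+q},\qquad \Delta=r\delta^2=\frac{(p-q)^2}{2(p+q)}.
$$
The probability of the edge $ij$ is then $r(1+\delta y_iy_j)$.

Let $\hat\mu=\mu/\|\mu\|$, or any fixed unit vector if $\mu=0$. Define
$$
z_i=\hat\mu^TX_i/\sigma,\qquad m_i=\mathbf E[y_i\mid X]=\tanh(\kappa z_i),\qquad \rho=\mathbf E\,m_1^2=\Theta(\min\{\kappa^2,1\}).
$$
The law of $y$ given $X$ is the product measure $\pi=\bigotimes_i\pi_i$ with mean $m$. Let $H=H(\kappa)=\mathbf E[-\log\pi_1(y_1)]$. Lemma 9 shows that $H=\Theta(\Phi_{\rm c}(\kappa))$.

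We write $\mathrm{KL}$ for relative entropy, and $\mathrm{kl}(x\|x')$ for the relative entropy between the laws on $\{\pm1\}$ with means $x$ and $x'$. Set
$$
\phi(x)=\mathrm{kl}(x\|0)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)},\qquad \chi(\theta)=\theta\log\theta-\theta+1 .
$$

An *attention mechanism* is a measurable function $\Psi:\mathbb R^d\times\mathbb R^d\to\mathbb R$. Together with $w\in\mathbb R^d$ it defines the *single-head model* of [12],
$$
h_i'=\sum_{j\in N_i}\gamma_{ij}\,w^TX_j,\qquad 
\gamma_{ij}=\frac{\exp\Psi(X_i,X_j)}{\sum_{\ell\in N_i}\exp\Psi(X_i,X_\ell)},\tag{1}
$$
where $N_i$ consists of $i$ and its neighbors. The predicted label is $\operatorname{sign}h_i'$. In our constructions $\Psi$ depends only on $w^TX_i$ and $w^TX_j$, as in [12].

Our lower bounds cover a larger class. A *one-hop classifier* $f$ predicts $y_i$ by a measurable function $f_i(X,(A_{ij})_{j\ne i})\in\{\pm1\}$ of all the features and the $i$th row of $A$. This includes (1), any number of heads, skip connections, and arbitrary networks applied to the features before aggregation or to each node after it. An output of zero counts as an error, so in lower bounds we may replace it by $+1$.

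**Definition 1 (Budget).** A *family of budget $B$* is a set of at most $e^B$ mechanisms, or classifiers, specified before the sample is drawn. Training selects a member as an arbitrary function of $(X,A,y)$.

An architecture with $P$ trainable weights of $b$ bits each has budget $Pb\log2$. Real weights are covered when a margin is required. If the weights and the Lipschitz constant of the outputs in the weights are $n^{O(1)}$, and the margin is $n^{-O(1)}$, then rounding to a grid gives $B=O(P\log n)$.

**Definition 2 (Separability).** A mechanism *separates the edges* if $y_iy_j\Psi(X_i,X_j)$ has the same nonzero sign on all edges $i<j$. Its *balanced edge error* is the average of two fractions: that of intra-class edges with $\Psi\le0$, and that of inter-class edges with $\Psi\ge0$. A classifier *separates the nodes* if it predicts every label correctly.

We keep the density assumption of [12].

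**Assumption 1.** $p,q=\Omega(\log^2n/n)$.

## 3 Separation of edges by trained attention

The mechanism constructed in [12, Theorem 3] has the sign of $z_iz_j$. If $nH\to0$, then w.h.p. $\operatorname{sign}z_i=y_i$ for all $i$, and this mechanism separates the edges. When $nH\to\infty$, training is necessary, and the next theorem gives the budget it needs.

**Theorem 3.** *Suppose that Assumption 1 holds and $nH\to\infty$. Fix $\epsilon\in(0,1)$.*

1. *If $B\le(1-\epsilon)nH$, then for every family of budget $B$, w.h.p. no member separates the edges.*
2. *If $B\ge(1+\epsilon)nH$, then there is a family of budget $B$ in which w.h.p. some member separates the edges.*
3. *If $B=o(nH)$, then for every family of budget $B$, w.h.p. every member has balanced edge error at least $(2-o(1))\Phi(\kappa)\Phi_{\rm c}(\kappa)$. The fixed mechanism $z_iz_j$ attains this value.*

For $B=n^a$ with fixed $0\le a<1$, the edge threshold is therefore $\kappa^2=2(1-a)\log n$ to first order.

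Part 3 is of order $\Phi_{\rm c}(\kappa)$, whereas [12, Theorem 9] gives the bound $2\Phi_{\rm c}(\kappa)^2$ for inter-class edges. We average over the two edge types because a constant mechanism makes no errors on one of them.

The idea behind part 1 is that a mechanism which is correct on all edges must be correct on almost all pairs. Its parameter then determines the labels up to a global sign and $o(nH)$ nats.

## 4 Perfect node classification by trained attention

### 4.1 The "hard regime"

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $p,q\in(0,1)$ and $B\ge1$, and put*
$$
\Gamma=\frac{\kappa^2}2+\log(1+\kappa)+C+\frac{C\Delta\,(n\rho+B)}{1-\max(p,q)} .
$$
*Suppose that $\Gamma\le\log(n/B)$. For every family of one-hop classifiers of budget $B$, with probability at least $1-4e^{-B}$, every member misclassifies at least $ne^{-\Gamma}$ nodes.*

Let $B_0=(1-\max(p,q))\log n/(2\Delta)$, with $B_0=\infty$ if $p=q$. The hypothesis of [12, Conjecture 11] is exactly $n\kappa^2\le M^2B_0$.

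**Corollary 5.** *For every $\epsilon\in(0,1)$ there is $M>0$ such that the following holds. Suppose that $p,q\in(0,1)$, $B_0\to\infty$, $\kappa^2\le2(1-\epsilon)\log n$, and*
$$
\|\mu\|\le M\sigma\sqrt{\frac{\log n}{n(p+q)}(1-\max(p,q))}\;\frac{p+q}{|p-q|}.
$$
*For every family of one-hop classifiers of budget $\min\{M^2B_0,n^{\epsilon/2}\}$, w.h.p. every member misclassifies at least $n^{\epsilon/2}$ nodes.*

Indeed, $\rho=O(\kappa^2)$ gives $\Gamma\le(1-\epsilon+O(M^2)+o(1))\log n\le(1-\epsilon/2)\log n$, so Theorem 4 applies.

The side condition $B_0\to\infty$ holds whenever $p,q$ are bounded away from 1. A side condition on $\kappa$ is unavoidable. For $p=q$ the displayed hypothesis is vacuous, while the features alone separate the nodes once $\kappa^2\ge2\log n$.

### 4.2 The boundary between the "easy" and "hard" regimes

**Assumption 2.** $p+q=o(1)$, $p/q=\Theta(1)$, and $1\le B=o(n)$.

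For $t\in[0,1]$ and $x\in[-1,1]$, define
$$
g_t(x)=t(1+\delta x)+(1-t)(1-\delta x)-(1+\delta x)^t(1-\delta x)^{1-t}\ge0,\qquad 
c_t=\sup_{0<|x|\le1}\frac{g_t(x)}{\phi(x)},
$$
and
$$
\Lambda=\frac{\kappa^2}2+\sup_{0\le t\le1}\big\{2t(1-t)\,n\rho\Delta+rB\,c_t\big\}.\tag{2}
$$

**Theorem 6.** *Suppose that Assumptions 1 and 2 hold. Fix $\epsilon\in(0,1)$.*

1. *Let $\Lambda\le(1-\epsilon)\log(n/B)$. For every family of one-hop classifiers of budget $B$, w.h.p. no member separates the nodes. If also $\Lambda\to\infty$, then w.h.p. every member misclassifies at least $ne^{-(1+o(1))\Lambda}$ nodes.*
2. *Let $\Lambda\to\infty$. There is a family of single-head models (1) of budget $B$ in which w.h.p. some member misclassifies at most $ne^{-(1-o(1))\Lambda}$ nodes. If $\Lambda\ge(1+\epsilon)\log(n/B)$, the family can be chosen so that w.h.p. some member separates the nodes.*

The budget is used in two ways. First, about $k\phi(x)$ nats select $k$ "anchor" nodes whose average label is $x$. Every node gains by attending to the anchors among its neighbors, which produces the term $rBc_t$. Second, a small part of the budget stores the labels of the nodes that are still misclassified. This is why the threshold is $\log(n/B)$ rather than $\log n$. Part 1 says that no other use of the budget does better.

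To prove part 1, we fix a classifier and consider the labelings on which it performs well. If this set has probability about $e^{-B}$, it supports a measure with weak correlations. Under that measure we tilt the neighborhood of one node so that its law is the same for both values of the node's label. The cost of the tilt is governed by (2), which forces too many errors.

The exponent has a closed form on a wide range of $p/q$.

**Proposition 7.** *If $\delta^2\le3/5$, that is, if $4-\sqrt{15}\le p/q\le4+\sqrt{15}$, then*
$$
\Lambda=\kappa^2/2+\Delta(n\rho/2+B).
$$
*If $3/5<\delta^2<1$ and $\kappa=0$, then $\Lambda/(\Delta B)$ depends only on $\delta$ and is strictly larger than 1.*

Solving $\Delta B=\log(n/B)$ and using $H(0)=\log 2$ gives the following comparison.

**Corollary 8.** *Suppose that Assumption 1 holds, $p+q=o(1)$, $\delta^2\le3/5$, $n\Delta\to\infty$ and $\mu=0$. The critical budget is $(1+o(1))\log(n\Delta)/\Delta$ for separating the nodes, and $(1+o(1))n\log2$ for separating the edges.*

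## 5 Summary of implications for practitioners

Below the threshold of Theorem 6, a one-hop model cannot fit the labels. Changing the optimizer, or distributing the same budget over more heads, does not help.

Above the threshold, a perfect fit need not indicate informative features or meaningful attention coefficients. In Corollary 8 the features are pure noise. If $p$, $q$ and $|p-q|$ are of order $n^{-1/2}$, then $O(\sqrt n\log n)$ bits fit all $n$ labels. By Theorem 3, the same model has balanced edge error at least $1/2-o(1)$.

## 6 Conclusion and future work

We have determined the budget that one attention layer needs to separate the edges and to separate the nodes of the CSBM. It remains open to find the sharp node threshold for dense graphs, for unbounded $p/q$, and for several trained layers. We also do not know whether an efficient procedure attains these thresholds.

## A Proofs

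Let $\nu$ be a law on $\{\pm1\}^n$ with mean $\bar m$. Pinsker's inequality $\mathrm{kl}(x\|x')\ge(x-x')^2/2$, convexity and the chain rule give
$$
\tfrac12\|\bar m-m\|^2\le\sum_j\mathrm{kl}(\bar m_j\|m_j)\le\sum_j\mathbf E_\nu\,\mathrm{kl}\big(\mathbf E_\nu[y_j\mid y_{<j}]\,\big\|\,m_j\big)=\mathrm{KL}(\nu\|\pi).\tag{3}
$$
When $|\delta|$ is bounded away from 1, Taylor expansion gives, uniformly in $t$ and $x$,
$$
g_t(x)=2t(1-t)\delta^2x^2+O(|\delta x|^3),\qquad 4t(1-t)\delta^2\le c_t=O(\delta^2).\tag{4}
$$
Consequently,
$$
\Delta B\le\Lambda-\tfrac12(\kappa^2+n\rho\Delta)=O(\Delta B).\tag{5}
$$
For $u^\pm=1\pm\delta x$ and $\tau=(u^+)^t(u^-)^{1-t}$, direct differentiation gives
$$
u^+\chi(\tau/u^+)=g_t(x)+(1-t)\partial_tg_t(x),\qquad u^-\chi(\tau/u^-)=g_t(x)-t\,\partial_tg_t(x).\tag{6}
$$

Let $W=\{i:|m_i|\le1/2\}$ and $n_\kappa=ne^{-\kappa^2/2}/(1+\kappa)$.

**Lemma 9.** *We have $\Pr(|W|<n_\kappa/6)\le e^{-n_\kappa/24}$ and $H=\Theta(n_\kappa/n)=\Theta(\Phi_{\rm c}(\kappa))$. If $nH\to\infty$, then $-\log\pi(y)=(1+o(1))nH$ w.h.p.*

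*Proof.* The density of $z_1$ is $(2\pi)^{-1/2}e^{-(z^2+\kappa^2)/2}\cosh(\kappa z)$. Integrating over $|z|\le1/(2+2\kappa)$ gives $\mathbf E|W|\ge n_\kappa/3$. The first claim follows from the Chernoff bound, and we also get $H=\Omega(n_\kappa/n)$.

Given $z_1=z$, the less likely label has probability $1/(1+e^{2\kappa|z|})$. Hence $\iota=-\log\pi_1(y_1)$ satisfies
$$
\mathbf E[\iota+\iota^2\mid z_1=z]=O\big((1+\kappa|z|)^2e^{-2\kappa|z|}\big).
$$
Integration gives $H+\mathbf E\iota^2=O(n_\kappa/n)$. The remaining claims follow from the usual Gaussian tail estimate and Chebyshev's inequality. ∎

**Lemma 10 (Codebooks).** *Let $(K_z)_{z\in\mathbb R}$ be a measurable family of laws on a finite alphabet. Consider a requirement on strings of length $n$, which may depend on $(X,A,y)$. Suppose that, w.h.p. over the sample, a string drawn from $\bigotimes_iK_{z_i}$ meets it with probability at least $e^{-R}$. If $R'-R\to\infty$, there is a deterministic list of at most $e^{R'}$ measurable functions $c$ such that w.h.p. one of the strings $(c(z_i))_i$ meets the requirement.*

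*Proof.* Cut $\mathbb R$ into intervals of length $n^{-3}$. The $z_i$ have density at most 1, so w.h.p. they lie in distinct intervals. Give each interval an independent uniform random variable, and use it to sample $c(z)$ from $K_z$ by inversion. On the event above, $(c(z_i))_i$ has law $\bigotimes_iK_{z_i}$. Among $\lfloor e^{R'}\rfloor$ independent such functions, one succeeds w.h.p. By averaging, some fixed list does at least as well. ∎

### A.1 Proof of Theorem 3

Given $X$, each mechanism determines signs $\Sigma_{ij}=\operatorname{sign}\Psi(X_i,X_j)$ for $i<j$. Including their negatives, a family gives at most $2e^B$ such arrays. Put
$$
D_\Sigma(y)=|\{i<j:\Sigma_{ij}\ne y_iy_j\}|,\qquad p_*=\min(p,q).
$$

**Part 1.** Given $(X,y)$, the array $\Sigma$ is correct on all edges with probability at most $e^{-p_*D_\Sigma(y)}$. Let $D_0=2nH/p_*$. By a union bound, w.h.p. no array with $D_\Sigma(y)>D_0$ is correct on all edges.

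Suppose that $D_\Sigma(y),D_\Sigma(y')\le D_0$ and that $y,y'$ differ in $\ell$ coordinates. Then $\ell(n-\ell)\le2D_0$, so
$$
\min(\ell,n-\ell)\le4D_0/n=O(nH/\log^2n).
$$
Each $\Sigma$ therefore admits at most $2(n+1)^{4D_0/n}=e^{o(nH)}$ labelings with $D_\Sigma\le D_0$.

By Lemma 9, w.h.p. $\pi(y)\le e^{-(1-\epsilon/2)nH}$. The labelings that have this property and are admitted by some array have total $\pi$-measure at most $2e^{B+o(nH)-(1-\epsilon/2)nH}=o(1)$.

**Part 2.** Let $K_z$ be the law on $\{\pm1\}$ with mean $\tanh(\kappa z)$, and require that the string equal $y$. The success probability is $\pi(y)$, which is w.h.p. at least $e^{-(1+\epsilon/2)nH}$. Apply Lemma 10 and take $\Psi(X_i,X_j)=c(z_i)c(z_j)$.

**Part 3.** Let $\beta=\Phi(\kappa)\Phi_{\rm c}(\kappa)=\Theta(H)$. The variables $e_i=(1-|m_i|)/2$ are independent with mean $\Phi_{\rm c}(\kappa)$, so w.h.p. $\sum_ie_i=(1+o(1))n\Phi_{\rm c}(\kappa)$. For such $X$ and every $\Sigma$,
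$$
\mathbf E_\pi D_\Sigma\ge\sum_{i<j}\frac{1-|m_im_j|}2=\sum_{i\ne j}e_i(1-e_j)=(1+o(1))\beta n^2 .
$$

Reveal the labels one at a time. The $i$th increment of the Doob martingale of $D_\Sigma$ is at most $n$ in absolute value and has conditional variance at most $n^2e_i$. Fix $\eta\in(0,1/2)$. Bernstein's inequality for martingales gives
$$
\pi(D_\Sigma\le\mathbf E_\pi D_\Sigma-\eta\beta n^2)\le e^{-\Omega(\eta^2nH)}.
$$
Since $B=o(nH)$, w.h.p. all arrays have $D_\Sigma\ge(1-2\eta)\beta n^2$.

Let $\widehat D_\Sigma$ be the sum of $A_{ij}/(r(1+\delta y_iy_j))$ over the pairs counted by $D_\Sigma$. Given $(X,y)$, its mean is $D_\Sigma$. The Chernoff bound shows that $\widehat D_\Sigma\ge(1-\eta)D_\Sigma$ except with probability $e^{-\eta^2p_*D_\Sigma/2}$, which also survives the union bound.

W.h.p. there are $(1+o(1))pn^2/4$ intra-class edges and $(1+o(1))qn^2/4$ inter-class edges. The balanced error is thus $(2+o(1))\widehat D_\Sigma/n^2$, and the lower bound follows.

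For the mechanism $z_iz_j$ we have $D_\Sigma=\ell(n-\ell)$ with $\ell\sim\mathrm{Bin}(n,\Phi_{\rm c}(\kappa))$. So $\widehat D_\Sigma=(1+o(1))\beta n^2$ w.h.p. ∎

### A.2 Reduction to a single node

Throughout this subsection $X$ is fixed. For a one-hop classifier $f$, let $e_i^f(y)=\Pr(f_i\ne y_i\mid X,y)$. Given $k>0$ and $\mathcal T\subseteq\{\pm1\}^n$, put
$$
S_f=\Big\{y\in\mathcal T:\sum_ie_i^f(y)\le k\Big\}.
$$
For a law $\nu$ and a node $i$, write $\nu^\pm=\nu(\cdot\mid y_i=\pm1)$. Let $P^\pm$ be the joint law of $y\sim\nu^\pm$ and the row $a=(A_{ij})_{j\ne i}$. Under $P^\pm$ and given $y$, the $a_j$ are independent with means $\alpha_j^\pm=r(1\pm\delta y_j)$.

**Lemma 11.**

*(a) Suppose that $\pi(S_f)\le e^{-B_1}$ for all $f$ in a family of budget $B$. Given $X$, the probability that some member makes at most $k/2$ errors is at most $\pi(\mathcal T^c)+e^{B-B_1}+e^{B-k/16}$.*

*(b) Suppose that $\nu$ is supported on $S_f$, $\mathrm{KL}(\nu\|\pi)\le b$, and $|W|\ge64b>0$. Then there is a node $i$ such that, for both signs, $\nu(y_i=\pm1)\ge1/8$ and $P^\pm(f_i\ne\pm1)\le16k/|W|$.*

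*Proof.* (a) We use the following case of Finner's inequality [10]. If $G_1,\dots,G_n\ge0$ are functions of independent variables, and each variable affects at most two of them, then $\mathbf E\prod_iG_i\le\prod_i(\mathbf EG_i^2)^{1/2}$.

Given $y$, each edge affects only the predictions at its two endpoints. For $y\in\mathcal T\setminus S_f$, the number $Z$ of errors therefore satisfies
$$
\mathbf E\,2^{-Z/2}\le\prod_i(1-e_i^f(y)/2)^{1/2}\le e^{-k/4}.
$$
Thus $\Pr(Z\le k/2)\le(2/e)^{k/4}\le e^{-k/16}$. A union bound over $f$ proves (a).

(b) Let $\bar m$ be the mean of $\nu$. By (3), at most $32b$ nodes of $W$ have $|\bar m_i|>3/4$. At least $|W|/2$ nodes remain, and one of them has $\mathbf E_\nu e_i^f\le2k/|W|$. Both labels of that node have probability at least $1/8$. ∎

We next tilt the two laws $P^\pm$ so that their rows agree. Under $Q^\pm$, draw $y\sim\nu^\pm$ and then generate the $a_j$, $j\ne i$, in increasing order of $j$. Once the law of $(y,a_{<j})$ is defined, set
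$$
\hat m_j^\pm=\mathbf E_{Q^\pm}[y_j\mid a_{<j}],\qquad u_j^\pm=1\pm\delta\hat m_j^\pm,\qquad\theta_j^\pm=\tau_j/u_j^\pm ,
$$
and draw $a_j\sim\mathrm{Ber}(\alpha_j^\pm\theta_j^\pm)$. Here $\tau_j$ is a function of $a_{<j}$ that is the same for both signs. We will choose it so that $0<\alpha_j^\pm\theta_j^\pm<1$.

**Lemma 12.** *The row $a$ has the same law under $Q^+$ and $Q^-$. In particular, $Q^\pm(f_i\ne\pm1)\ge1/2$ for at least one sign.*

*Proof.* We have $Q^\pm(a_j=1\mid a_{<j})=ru_j^\pm\theta_j^\pm=r\tau_j$ for both signs. Since $X$ is fixed, $f_i$ is a function of $a$. ∎

### A.3 Proof of Theorem 4

We have $\mathbf Ee^{m_1^2}\le1+2\rho$, and the hypothesis gives $n_\kappa\ge e^CB$. By Markov's inequality and Lemma 9, with probability at least $1-2e^{-B}$,
$$
\|m\|^2\le2n\rho+B,\qquad|W|\ge n_\kappa/6\ge128B.
$$
Fix such an $X$, and take $\mathcal T=\{\pm1\}^n$ and $k=32ne^{-\Gamma}\ge32B$. By Lemma 11(a), it suffices to prove that $\pi(S_f)\le e^{-2B}$ for every $f$.

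Suppose that this fails for some $f$, and let $\nu=\pi(\cdot\mid S_f)$. Lemma 11(b) gives a node $i$ with
$$
P^\pm(f_i\ne\pm1)\le96k/n_\kappa\quad\text{for both signs.}\tag{7}
$$
Moreover, $\nu^\pm\le8e^{2B}\pi$, so $\mathrm{KL}(\nu^\pm\|\pi)\le2B+\log8$.

Choose $\tau_j=\min(u_j^+,u_j^-)$. Under $Q^\pm$, the prefix $a_{<j}$ is independent of $y_j$ given $y_{<j}$. Jensen's inequality, Pinsker's inequality and the chain rule in (3) give
$$
\sum_{j\ne i}\mathbf E_{Q^\pm}(\hat m_j^\pm)^2\le2\|m\|^2+4\,\mathrm{KL}(\nu^\pm\|\pi)=O(n\rho+B).\tag{8}
$$
By Lemma 12, these expectations may be taken under either of the two laws.

We also have
$$
u_j^\pm(1-\theta_j^\pm)^2\le4\delta^2\big((\hat m_j^+)^2+(\hat m_j^-)^2\big).
$$
Indeed, if $u_j^\pm\ge1/2$, the left side is at most $2(u_j^+-u_j^-)^2$. Otherwise it is at most $1/2$, while $\delta^2(\hat m_j^\pm)^2>1/4$.

Bounding each Bernoulli relative entropy by the chi-square divergence and using (8), we obtain
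$$
\mathrm{KL}(Q^\pm\|P^\pm)\le\sum_{j\neq i}\mathbf E_{Q^\pm}\frac{\alpha_j^\pm(1-\theta_j^\pm)^2}{1-\alpha_j^\pm}
\le\frac{r\sum_{j\ne i}\mathbf E_{Q^\pm}\,u_j^\pm(1-\theta_j^\pm)^2}{1-\max(p,q)}
\le\frac{C'\Delta(n\rho+B)}{1-\max(p,q)}
$$
for an absolute constant $C'$.

For any event $E$, data processing gives $\mathrm{KL}(Q\|P)\ge Q(E)\log(1/P(E))-\log2$. By Lemma 12, one of the two probabilities in (7) is therefore at least
$$
\frac14\exp\Big(-\frac{2C'\Delta(n\rho+B)}{1-\max(p,q)}\Big).
$$
This contradicts (7) when $C$ is large enough. ∎

### A.4 A measure with weak correlations

The preceding proof loses constant factors, partly because $\hat m_j^+$ and $\hat m_j^-$ can differ. The next lemma chooses $\nu$ so that both stay close to one deterministic vector.

**Lemma 13.** *Let $\pi(S)\ge e^{-B_1}$, $\lambda>2$ and $b=\lambda B_1/(\lambda-2)$. There is a law $\nu$ on $S$, with mean $\bar m$, such that:*

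*(a) $\mathrm{KL}(\nu\|\pi)\le b$.*

*(b) $\mathbf E_\nu|\langle v,y-\bar m\rangle|\le\sqrt\lambda\,\|v\|$ for all $v\in\mathbb R^n$.*

*(c) Fix $i$ and $0<\omega\le1/2$. Let $T$ contain each $j\ne i$ with probability $\omega$, independently of each other and of $y$. Then*
$$
\sum_{j\ne i}\mathbf E_T\mathbf E_\nu\big(\mathbf E_\nu[y_j\mid y_i,y_{T\setminus\{j\}}]-\bar m_j\big)^2\le8\lambda(\omega b+1).
$$

*Proof.* Let $\nu$ maximize the continuous function
$$
J(\nu)=\|\mathbf E_\nu y-m\|^2-\lambda\,\mathrm{KL}(\nu\|\pi)
$$
over all laws on $S$. Comparison with $\pi(\cdot\mid S)$ gives $J(\nu)\ge-\lambda B_1$, and (3) gives $J(\nu)\le-(\lambda-2)\mathrm{KL}(\nu\|\pi)$. This proves (a).

Let $V$ be any finite-valued variable defined jointly with $y\sim\nu$. Each conditional law $\nu(\cdot\mid V)$ is supported on $S$, so $\mathbf EJ(\nu(\cdot\mid V))\le J(\nu)$. Expanding both terms of $J$ turns this into
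$$
\mathbf E\|\mathbf E[y\mid V]-\bar m\|^2\le\lambda I(y;V),\tag{9}
$$
where $I$ is mutual information.

For (b), let $V\in\{\pm1\}$ be the sign of $\langle v,y-\bar m\rangle$, with ties resolved as $+1$. Then
$$
\mathbf E|\langle v,y-\bar m\rangle|=\mathbf E\big[V\langle v,\mathbf E[y\mid V]-\bar m\rangle\big]\le\|v\|\sqrt{\lambda\log2}.
$$

For (c), we first localize (9). Given $R\subseteq[n]$, generate $V'$ from $y_R$ alone, using the conditional law of $V$ given $y_R$. Then $(y_R,V')$ has the law of $(y_R,V)$, and $I(y;V')=I(y_R;V)$. Applying (9) to $V'$ gives
$$
\sum_{j\in R}\mathbf E(\mathbf E[y_j\mid V]-\bar m_j)^2\le\lambda I(y_R;V).\tag{10}
$$

Let $R$ contain each node outside $T\cup\{i\}$ independently with probability $1/2$. For each value of $(T,R)$, apply (10) with $V=(y_i,y_T)$, and then average. The event $j\in R$ has probability $x_0=(1-\omega)/2\ge1/4$ and is independent of $T\setminus\{j\}$. So the sum in (c) is at most
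$$
4\lambda\big(\mathbf E_{T,R}\,I(y_R;y_T)+\log2\big).
$$

Put $\mathcal K(U)=\mathrm{KL}(\nu_U\|\pi_U)$ for the marginals on a set $U$. Then $0\le\mathcal K\le b$. Because $\pi$ is a product measure and entropy is submodular, $\mathcal K$ is supermodular. Let $\bar{\mathcal K}(x)$ be its expectation on a random subset of $[n]\setminus\{i\}$ with inclusion probability $x$. The second derivative of $\bar{\mathcal K}$ is a sum of expected second differences of $\mathcal K$, so $\bar{\mathcal K}$ is convex.

Since $I(y_R;y_T)=\mathcal K(R\cup T)-\mathcal K(R)-\mathcal K(T)$, we conclude that
$$
\mathbf E_{T,R}\,I(y_R;y_T)\le\bar{\mathcal K}(x_0+\omega)-\bar{\mathcal K}(x_0)\le\frac{\omega b}{1-x_0}\le2\omega b .
$$
This proves (c). ∎

### A.5 Proof of Theorem 6, part 1

Let $L\to\infty$ satisfy $\Lambda\le L\le(1-\epsilon)\log(n/B)$. Fix $\eta\in(0,\epsilon)$ and put $k=ne^{-(1+\eta)L}$. We prove that w.h.p. every member makes more than $k/2$ errors. The two assertions follow by taking $L=(1-\epsilon)\log(n/B)$ and $L=\Lambda$, and letting $\eta$ tend to zero slowly.

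By passing to subsequences, we may assume that $\kappa\to0$ or that $\kappa$ is bounded away from 0. All estimates below are uniform in the classifier and the node.

**Step 1: choosing the measure and the node.** Set
$$
B_1=B+\sqrt L,\qquad\lambda=r^{-1/2},\qquad b=\lambda B_1/(\lambda-2).
$$
By (5), each of $\kappa^2/2$, $n\rho\Delta/2$ and $\Delta B$ is at most $L$. Also $n\ge Be^{(1+\epsilon)L}$ and $\Delta\le r\to0$. It follows that
$$
\Delta(b-B)=o(L),\qquad b=o(n_\kappa),\qquad k/B\to\infty .
$$

W.h.p. the features satisfy
$$
|W|\ge n_\kappa/6,\qquad\Delta\|m\|^2\le n\rho\Delta+o(L),\qquad\text{and, if }\kappa\to0,\quad\Delta\sum_jm_j^4=o(L).\tag{11}
$$
These follow from Lemma 9, from $\operatorname{Var}(\Delta\|m\|^2)\le n\rho\Delta^2=O(L)$, and from $\mathbf Em_1^4=O(\kappa^2\rho)$, respectively. Fix such an $X$, and let
$$
\mathcal T=\{y:\Delta\langle m,y-m\rangle\le L^{3/4}\}.
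$$
Chebyshev's inequality gives $\pi(\mathcal T^c)=o(1)$. By Lemma 11(a), it suffices to show that $\pi(S_f)\le e^{-B_1}$ for every $f$ and all large $n$.

Suppose that this fails for some $f$. Take $\nu$ on $S_f$ from Lemma 13 and a node $i$ from Lemma 11(b). For both signs,
$$
P^\pm(f_i\ne\pm1)\le96k/n_\kappa=\exp\big(\kappa^2/2-(1+\eta)L+o(L)\big).\tag{12}
$$
By (3) and (11), $\Delta\|\bar m\|^2=O(L)$.

**Step 2: choosing the tilt.** Let $G(t)=r\sum_{j\ne i}g_t(\bar m_j)$. Since $G(0)=G(1)=0$, there is $t\in(0,1)$ with $G'(t)=0$. Define
$$
\bar u_j^\pm=1\pm\delta\bar m_j,\qquad\tau_j=(\bar u_j^+)^t(\bar u_j^-)^{1-t},\qquad\bar\theta_j^\pm=\tau_j/\bar u_j^\pm .
$$
By (6), for both signs,
$$
r\sum_{j\ne i}\bar u_j^\pm\chi(\bar\theta_j^\pm)=G(t).\tag{13}
$$

Construct $Q^\pm$ with these $\tau_j$. Since $p/q=\Theta(1)$, all $\theta_j^\pm$ and $\bar\theta_j^\pm$ lie in $[1/K,K]$ for a constant $K$. The edge probabilities under $Q^\pm$ are thus at most $\omega=2Kr=o(1)$, and the construction is valid.

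Fix a sign and omit it from the notation. We can generate the row under $Q$ by first drawing $T$ as in Lemma 13(c). We set $a_j=0$ for $j\notin T$, and we draw $a_j\sim\mathrm{Ber}(\alpha_j\theta_j/\omega)$ for $j\in T$. Then $a_{<j}$ is a function of $T$, $y_{T\setminus\{j\}}$ and independent randomness.

Jensen's inequality, $\nu^\pm\le8\nu$ and Lemma 13(c) now give
$$
\Delta\sum_{j\ne i}\mathbf E_Q(\hat m_j-\bar m_j)^2\le64\lambda\Delta(\omega b+1)=O(\sqrt r\,L)=o(L).
$$
We have $|\bar\theta_j-1|=O(|\delta\bar m_j|)$ and $|\theta_j-\bar\theta_j|=O(|\delta|\,|\hat m_j-\bar m_j|)$. Therefore
$$
r\sum_{j\ne i}(\bar\theta_j-1)^2=O(L),\qquad r\sum_{j\ne i}\mathbf E_Q(\theta_j-\bar\theta_j)^2=o(L).\tag{14}
$$

**Step 3: the cost of the tilt.** The labels have the same law under $P$ and $Q$. Hence $\log(dQ/dP)=\sum_{j\ne i}\ell_j$, where
$$
\ell_j=a_j\log\theta_j+(1-a_j)\log\frac{1-\alpha_j\theta_j}{1-\alpha_j}.
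$$
Under $Q$ and given $(y,a_{<j})$, the variable $\ell_j$ has mean $\alpha_j\chi(\theta_j)+O(r^2(\theta_j-1)^2)$ and variance $O(r(\theta_j-1)^2)$. Orthogonality of martingale increments and (14) give
$$
\mathbf E_Q\Big|\sum_j\ell_j-\sum_j\alpha_j\chi(\theta_j)\Big|=O(\sqrt L+rL)=o(L).
$$

On $[1/K,K]$ we have $|\chi(\theta)-\chi(\bar\theta)|=O(|\theta-\bar\theta|^2+|\theta-\bar\theta||\bar\theta-1|)$. By (14) and Cauchy–Schwarz,
$$
\mathbf E_Q\sum_j\alpha_j|\chi(\theta_j)-\chi(\bar\theta_j)|=o(L).
$$

Finally, (13) gives
$$
\sum_j\alpha_j\chi(\bar\theta_j)-G(t)=\pm r\delta\sum_j\chi(\bar\theta_j)(y_j-\bar m_j).
$$
The coefficient vector on the right has squared norm $O(rL)$. By Lemma 13(b) and $\nu^\pm\le8\nu$, the expected absolute value is $O(\sqrt{\lambda rL})=o(L)$.

These three estimates show that $\log(dQ/dP)\le G(t)+o(L)$ with $Q$-probability at least $3/4$. For the sign supplied by Lemma 12, we obtain
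$$
P^\pm(f_i\ne\pm1)\ge\tfrac14e^{-G(t)-o(L)}.\tag{15}
$$

**Step 4: bounding $G(t)$.** We claim that
$$
G(t)\le2t(1-t)n\rho\Delta+rBc_t+o(L).\tag{16}
$$
By (2), the right side is at most $L-\kappa^2/2+o(L)$. So (15) and (16) contradict (12), and it remains only to prove (16).

Suppose first that $\kappa$ is bounded away from 0. Then $n\Delta=O(L)$. This gives $\Delta b=o(L)$, and Assumption 1 gives $\delta^2=O(L/(nr))=o(1)$. By (3), (4) and (11),
$$
G(t)\le(2t(1-t)+o(1))\,\Delta\big(\|m\|+\sqrt{2b}\big)^2\le2t(1-t)n\rho\Delta+o(L).
$$

Suppose now that $\kappa\to0$, and fix $\xi\in(0,1/2)$. For all $|x|\le1$ and $|x'|<1$,
$$
g_t(x)\le2t(1-t)\delta^2(2xx'-x'^2)+c_t\,\mathrm{kl}(x\|x')+C\delta^2(\xi x^2+\xi^{-8}x'^4),\tag{17}
$$
where $C$ does not depend on $\xi$. We check three cases.

- If $|x'|>\xi^2$, the last term is at least $C\delta^2$, and the claim follows from (4).
- If $|x|\le\xi$, use (4) together with $x^2=2xx'-x'^2+(x-x')^2$ and $(x-x')^2\le2\,\mathrm{kl}(x\|x')$.
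- Otherwise $|x'|\le\xi|x|$, so $|2xx'-x'^2|\le3\xi x^2$. Also
$$
\phi(x)=\mathrm{kl}(x\|x')+x\operatorname{artanh}x'+\tfrac12\log(1-x'^2)\le\mathrm{kl}(x\|x')+2\xi x^2 .
$$
The claim follows from $g_t(x)\le c_t\phi(x)$.

Sum (17) over $j$ with $x=\bar m_j$ and $x'=m_j$. Since $\nu$ is supported on $\mathcal T$,
$$
\Delta\sum_j(2\bar m_jm_j-m_j^2)\le\Delta\|m\|^2+2L^{3/4}.
$$
Together with (3) and (11), this gives
$$
G(t)\le2t(1-t)n\rho\Delta+rbc_t+O(\xi L)+o(L).
$$
Here $rc_t(b-B)=o(L)$, and $\xi$ is arbitrary. This proves (16). ∎

### A.6 Proof of Theorem 6, part 2

**Step 1: scores realized by one head.** Let $s=1$ if $p\ge q$ and $s=-1$ otherwise. Call a measurable $F:\mathbb R^2\to\mathbb R$ *admissible* if $sz'F(z,z')\ge0$ for all $z,z'$. Its score at node $i$ is
$$
Y_i=\sum_{j\ne i}A_{ij}F(z_i,z_j).
$$
Take $w=s\hat\mu/\sigma$. For $\zeta>0$, put $e^{\Psi(X_i,X_j)}=\zeta+F(z_i,z_j)/(sz_j)$ if $z_j\notin\{0,z_i\}$, and $e^{\Psi(X_i,X_j)}=\zeta$ otherwise. Almost surely, $h_i'$ is a positive multiple of $Y_i+\zeta s\sum_{j\in N_i}z_j$.

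For each $n$ and each finite family of admissible functions, we can take $\zeta$ so small that, with probability at least $1-1/n$, every nonzero score has the sign of the corresponding $h_i'$. It is therefore enough to construct admissible functions, counting $y_iY_i\le0$ as an error.

Fix a small $\eta>0$. We first construct at most $e^{(1-\eta/2)B}$ admissible functions, one of which w.h.p. makes at most $ne^{-(1-O(\eta))\Lambda}$ errors. Passing to subsequences, we may assume that $\Delta B=o(\Lambda)$ or $\Delta B=\Omega(\Lambda)$.

**Step 2: the case $\Delta B=o(\Lambda)$.** By (5), $\Lambda=(1+o(1))(\kappa^2+n\rho\Delta)/2$, and one function will suffice. Given $y_i$, the variable $x=\delta y_im_j$ is symmetric for $j\ne i$. Using $\mathbf E[y_j\mid z_j]=m_j$,
$$
\mathbf E[e^{-A_{ij}x}\mid y_i]=1+r\,\mathbf E[(1+x)(e^{-x}-1)]=1+r\,\mathbf E[\cosh x-1-x\sinh x]\le1-\Delta\rho/2 .
$$
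By conditional independence,
$$
\mathbf E\Big[\exp\Big(-\delta y_i\sum_{j\ne i}A_{ij}m_j\Big)\,\Big|\,y_i\Big]\le e^{-(n-1)\Delta\rho/2}.\tag{18}
$$

If $\delta^2\rho$ is bounded away from 0, then $n\Delta\rho=\Omega(\log^2n)$. By (18), the function $2\delta\tanh(\kappa z')$ then makes no errors w.h.p. So we may assume that $\delta^2\rho\to0$, and we take
$$
F(z,z')=2\delta\tanh(\kappa z')+\frac{4\kappa z}{nr}\,\mathbf 1\{szz'>0\}.
$$

Given $y_i$, the number of neighbors $j\ne i$ with a prescribed sign of $z_j$ is binomial with mean $(n-1)\frac r2(1+O(|\delta|\sqrt\rho))$. By Assumption 1, there is a deterministic $\xi\to0$ such that w.h.p. all these counts lie in $(1\pm\xi)nr/2$. On this event,
$$
Y_i=2\delta\sum_{j\ne i}A_{ij}m_j+2\kappa z_i\vartheta_i,\qquad|\vartheta_i-1|\le\xi .
$$

Bound $e^{-\vartheta_i\kappa y_iz_i}$ by the sum of its values at $\vartheta_i=1\pm\xi$. Each of these has expectation $e^{-(1-\xi^2)\kappa^2/2}$ and, given $y_i$, is independent of the sum in (18). The expected number of errors on the event is therefore at most $2ne^{-(1-o(1))\Lambda}$. Markov's inequality finishes this case.

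**Step 3: the case $\Delta B=\Omega(\Lambda)$.** Now (5) gives $n\rho=O(B)=o(n)$, so $\kappa\to0$. Also $B\to\infty$.

By (4), restricting the supremum defining $c_t$ to $|x|\ge\eta$ changes it by $O(\eta\delta^2)$. Since $g_t(-x)=g_{1-t}(x)$, we can choose $t\in[0,1]$ and $x\in[\eta,1]$ such that
$$
2t(1-t)n\rho\Delta+rk\,g_t(x)\ge(1-O(\eta))\Lambda,\qquad\text{where }k=\frac{(1-\eta)B}{\phi(x)}.\tag{19}
$$
For fixed $\eta$ we have $k=\Theta(B)=o(n)$ and $\Delta k=\Theta(\Lambda)$.

We seek an anchor set $U\subseteq\{j:0<z_j<1\}$ that contains exactly $\lfloor k(1\pm x)/2\rfloor$ nodes of label $\pm1$. Mark each node with $0<z_j<1$ independently with probability $k/(n(\Phi(1)-1/2))=o(1)$. W.h.p. over $(X,y)$, the numbers of marked nodes of the two labels are independent binomials with means $(1+o(1))k/2$. By Stirling's formula, they take the required values with probability
$$
\exp\big(-\tfrac k2[\chi(1+x)+\chi(1-x)]+o(k)\big)=e^{-k\phi(x)+o(k)}.
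$$
Lemma 10 gives a list of at most $e^{(1-\eta/2)B}$ functions $c:\mathbb R\to\{0,1\}$, supported in $(0,1)$, one of which w.h.p. marks such a set. Select the first one that does. This choice depends only on $(X,y)$, so the edges are still independent given $(X,y)$.

Let $\beta=\log\frac{1+\delta x}{1-\delta x}=O(|\delta|)$. Use the admissible function with values
$$
F(z_i,z_j)=v_j=v_j^{(1)}+v_j^{(2)}+v_j^{(3)}=2\delta m_j+\beta\,c(z_j)-\frac{4\delta xk}{n}\mathbf 1\{z_j<0\}.
$$
If $y_i=-1$, the exponential Markov inequality gives
$$
\log\Pr(Y_i\ge0\mid X,y)\le r\sum_{j=1}^n(1-\delta y_j)(e^{tv_j}-1)+O(r).
$$

Since $v_j^{(2)}v_j^{(3)}=0$, replacing $e^{tv_j}-1$ by $\sum_{l=1}^3(e^{tv_j^{(l)}}-1)$ changes the right side by
$$
O\Big(\Delta k\kappa+\frac{\Delta k}n\sum_j|m_j|\Big),
$$
which is $o(\Lambda)$ w.h.p. The three resulting sums do not depend on $i$, and we evaluate them separately.

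- For $l=1$, the terms are independent and the total variance is $O(rn\rho\Delta)=o(\Lambda)$. The mean is
$$
nr\,\mathbf E[(1-\delta m_1)(e^{2t\delta m_1}-1)]=-2t(1-t)n\rho\Delta+o(\Lambda),
$$
because $\mathbf Em_1=0$ and $\mathbf E|m_1|^3=O(\kappa\rho)$.
- For $l=2$, the sum is $rk(1-\delta x)(e^{t\beta}-1)+O(r)$, by the choice of $U$.
- For $l=3$, the terms are independent and the total variance is $O(r\Delta k^2/n)=o(\Lambda)$. Since $\mathbf E[(1-\delta y_1)\mathbf 1\{z_1<0\}]=1/2+O(|\delta|\kappa)$, the mean is $-2tr\delta xk+o(\Lambda)$.

The main terms for $l=2$ and $l=3$ add up to $-rk\,g_t(x)$. By Chebyshev's inequality and (19), w.h.p. over $(X,y)$, every node of label $-1$ has conditional error probability at most $e^{-(1-O(\eta))\Lambda}$.

If $y_i=1$, use $\mathbf Ee^{-(1-t)Y_i}$ instead. The three main terms become
$$
-2t(1-t)n\rho\Delta,\qquad rk(1+\delta x)(e^{-(1-t)\beta}-1),\qquad2(1-t)r\delta xk,
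$$
and their sum is the same as before. Markov's inequality completes this case. Letting $\eta$ tend to zero slowly proves the first assertion of part 2.

**Step 4: correcting the remaining errors.** Suppose that $\Lambda\ge(1+\epsilon)\log(n/B)$. For a small enough fixed $\eta$, the selected function w.h.p. makes at most
$$
k_0=\lfloor n(B/n)^{1+\epsilon/2}\rfloor
$$
errors. If $k_0=0$ we are done. Otherwise $B\ge(n/B)^{\epsilon/2}\to\infty$.

Consider random strings whose independent entries equal $1$ and $-1$ with probability $k_0/(2n)$ each, and equal $0$ otherwise. Require the string to equal $y_i$ at the misclassified nodes and $0$ elsewhere. This has probability at least
$$
\Big(\frac{k_0}{2n}\Big)^{k_0}e^{-2k_0}=e^{-o(B)}.
$$
By Lemma 10, some list of at most $e^{\eta B/2}$ functions w.h.p. contains a function $c'$ that produces this string.

Whenever $c'(z)\ne0$, replace $F(z,z')$ by $c'(z)\mathbf 1\{s\,c'(z)z'>0\}$. The result is admissible, and the scores of correctly classified nodes do not change. Except with probability $2n(1-\min(p,q)/2)^{n-1}=o(1)$, every node has neighbors with both signs of $z_j$. On that event every modified score has the correct sign. The family of all pairs $(F,c')$ has at most $e^B$ members. ∎

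### A.7 Proof of Proposition 7

The case $\delta=0$ is immediate. Otherwise fix $x\ne0$, and let $v=\delta x$ and $u=\sqrt{1-v^2}$. The function $t\mapsto g_t(x)$ is concave. At its maximum, $(1+v)^t(1-v)^{1-t}$ equals $\tau=v/\operatorname{artanh}v$. Averaging the two identities in (6) gives
$$
\max_tg_t(x)=1-u+u\,\chi(\tau/u).\tag{20}
$$

The logarithmic mean of two positive numbers lies between $\mathsf G$ and $(2\mathsf G+\mathsf A)/3$, where $\mathsf G$ and $\mathsf A$ are their geometric and arithmetic means [6]. For the numbers $1\pm v$, this says that $0\le\tau-u\le(1-u)/3$. Since $\chi(\theta)\le(\theta-1)^2/2$ for $\theta\ge1$,
$$
\max_tg_t(x)\le1-u+\frac{(1-u)^2}{18u}=\sum_{k\ge1}\frac{a_kv^{2k}}{2k(2k-1)},\qquad a_k=\frac{2k(k+8)}{9\cdot4^k}\binom{2k}k .
$$
We have $a_1=1$ and
$$
\frac{a_{k+1}}{a_k}=\frac{(2k+1)(k+9)}{2k(k+8)}\le\frac53 .
$$
If $\delta^2\le3/5$, the series is therefore at most $\delta^2\phi(x)$. With (4), this gives $c_t\le\delta^2=c_{1/2}$. So the supremum in (2) is attained at $t=1/2$, which proves the formula.

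For the second assertion, expanding (20) gives
$$
\max_tg_t(x)=\frac{\delta^2x^2}2+\frac{5\delta^4x^4}{36}+O(x^6),\qquad\text{while}\qquad\delta^2\phi(x)=\frac{\delta^2x^2}2+\frac{\delta^2x^4}{12}+O(x^6).
$$
If $\delta^2>3/5$, the first expression is larger for small $x\neq0$, so $\sup_tc_t>\delta^2$. When $\kappa=0$ we have $\Lambda=rB\sup_tc_t$, and the claim follows. ∎
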